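# A Short Proof of Sharp Error Bounds for Learning Fourier Linear Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the excess risk of the Discrete Fourier Transform (DFT) based least-squares estimator for the linear layer of a Fourier Neural Operator. Subedi and Tewari bounded this risk by a multiple of $n^{-1/2}+N^{-s}+K^{-2s}$, where $n$ is the sample size, $N$ the grid resolution, $K$ the frequency cutoff, and $s$ the smoothness of the data. We give a short, self-contained proof of their theorem, constants included, by leaving out one sample in each Fourier mode. The same proof yields the stronger bound $n^{-1}+N^{-s}+K^{-2s}$, with a constant independent of the dimension. Three examples show that these rates are sharp for the estimator.

## 1 Introduction

Operator learning fits a map between function spaces to examples of input and output functions. A typical target is the solution map of a partial differential equation. For instance, running the periodic heat equation $\partial_t u=\nabla^2u$ for one unit of time multiplies the $m$-th Fourier coefficient of $u$ by $e^{-4\pi^2|m|_2^2}$. A learner who does not know the equation can try to estimate such multipliers from data.

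### 1.1 Fourier Neural Operator (FNO)

Fourier multipliers form the linear core of the FNO architecture of Li et al. (2021). In practice they are fitted to $n$ examples, each observed on $N^d$ grid points, and only frequencies up to $K$ are kept. Subedi and Tewari (2025) quantified the cost of these three restrictions without assuming any relation between inputs and outputs. Suppose that the multipliers are bounded by $C$, the data have $\mathcal H^s$ norm at most $B$ for an integer $s>d/2$, and $N>\max\{5,2K\}$. Their main theorem (Theorem 1 of that paper) bounds the excess risk of DFT-based least squares by

$$
8B^2(C+1)^2\left(\frac1{\sqrt n}+\frac{2^s\sqrt{\pi^d}}{N^s}+\frac1{K^{2s}}\right).\tag{1}
$$

They also gave a lower bound of order $n^{-1}+N^{-2s}+K^{-2s}$, and left the gaps in $n$ and $N$ open.

### 1.2 Our Contribution

We derive (1) from two elementary lemmas, both proved in full. The estimator is a family of one-parameter regressions, one for each frequency, and a single chain of inequalities controls each of them. No uniform law of large numbers is needed.

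The argument gives, for every $N>2K$, the bound

$$
8B^2(C+1)^2\left(\frac1n+\frac1{N^s}+\frac1{K^{2s}}\right),
$$

which implies (1) term by term. As a separate complement, we prove a lower bound with the same three rates. This closes both gaps.

### 1.3 Related Works

The problem, the estimator, and the bound (1) are due to Subedi and Tewari (2025), and theirs is the only earlier proof of (1) that we know. It introduces a second estimator trained on exact Fourier coefficients and reduces the excess risk to uniform deviations over the operator class. It then symmetrizes the statistical deviation, expands it into four Rademacher sums, and bounds these with Khintchine's inequality.

Both of our tools are known. Leave-one-out stability was developed by Bousquet and Elisseeff (2002), among others, and was used to obtain $1/n$ rates by Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018). Our Lemma 2, and the passage from it to expected risk, are the one-parameter case of the argument in Section 2.2 of the latter paper, written for complex numbers. The aliasing estimate in Lemma 1 is classical in spectral methods (see Canuto et al., 2006). Lanthaler et al. (2024) analyze aliasing in FNOs, and Subedi and Tewari use the same Cauchy–Schwarz step as we do. What we add is the application of stability to the DFT data one mode at a time, with bounds that are summable over the modes.

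Other work on linear operator learning treats operators with known eigenvectors (de Hoop et al., 2023) and ridge regression for convolution operators (Magnani et al., 2025). Those results posit a true operator observed with noise, whereas the setting here is agnostic.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For an integer $K\ge1$, let $\mathbb Z^d_{\le K}=\{m\in\mathbb Z^d:|m|_\infty\le K\}$. Sequences are multiplied coordinatewise, and we write

$$|a|_K^2=\sum_{m\in\mathbb Z^d_{\le K}}|a_m|^2 .$$

### 2.2 $L^2$-Spaces and Fourier Analysis

Let $\varphi_m(x)=e^{2\pi\mathrm i\langle m,x\rangle}$, and let $\mathrm G=\{0,1/N,\dots,(N-1)/N\}^d$ be the uniform grid. The Fourier coefficients and the DFT of a continuous function $u$ are

$$
\hat u_m=\int_{\mathbb T^d}u(x)\,\varphi_{-m}(x)\,dx,\qquad \tilde u_m=\frac1{N^d}\sum_{x\in\mathrm G}u(x)\,\varphi_{-m}(x).
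$$

### 2.3 Sobolev Spaces

Fix an integer $s>d/2$. As in Subedi and Tewari (2025), $\mathcal H^s$ is the space of real functions on $\mathbb T^d$ for which $\|u\|_{\mathcal H^s}^2=\sum_{|\alpha|_\infty\le s}\|\partial^\alpha u\|_{L^2}^2$ is finite. Point values refer to the continuous representative.

Set $\omega_k=\max\{1,2\pi|k|_\infty\}^{2s}$. Since $\omega_k\le1+\sum_j(2\pi k_j)^{2s}$, Parseval's identity gives

$$
\sum_{k\in\mathbb Z^d}\omega_k|\hat u_k|^2\le\|u\|_{L^2}^2+\sum_{j=1}^d\|\partial_j^su\|_{L^2}^2\le\|u\|_{\mathcal H^s}^2.\tag{2}
$$

The upper bound uses the norm only through (2). It therefore also holds for the usual, smaller norm defined by $|\alpha|_1\le s$.

## 3 Learning Fourier Linear Operators

Fix $C>0$ and let $D=\{z\in\mathbb C:|z|\le C\}$. For real multipliers, take $D=[-C,C]$; the proofs are unchanged. The class $\mathcal T$ consists of the operators

$$T_\lambda v=\sum_{m\in\mathbb Z^d}\lambda_m\hat v_m\varphi_m,\qquad\lambda\in D^{\mathbb Z^d}.$$

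### 3.1 Problem Setting and Error Types

Let $\mu$ be a distribution on $\mathcal H^s\times\mathcal H^s$. The risk of $T_\lambda$ is

$$r(\lambda)=\mathbb E_{(v,w)\sim\mu}\|T_\lambda v-w\|_{L^2}^2 .$$

The learner sees the values on $\mathrm G$ of $n$ independent pairs $(v_i,w_i)\sim\mu$ and returns a sequence $\hat\lambda$ supported on $\mathbb Z^d_{\le K}$. Its excess risk is

$$\mathcal E_n(T_{\hat\lambda},\mathcal T,\mu)=\mathbb E\,r(\hat\lambda)-\inf_{\lambda\in D^{\mathbb Z^d}}r(\lambda).$$

The contributions of finite $n$, $N$, and $K$ are called the statistical, discretization, and truncation errors.

### 3.2 A Constrained Least-Squares Estimator

The estimator is $\widehat T_K^N=T_{\hat\lambda}$, where $\hat\lambda$ vanishes outside $\mathbb Z^d_{\le K}$ and minimizes

$$\sum_{i=1}^n|\lambda\tilde v_i-\tilde w_i|_K^2\quad\text{subject to }\lambda_m\in D\text{ for all }m.$$

Ties may be broken by any measurable rule. The objective is a sum over modes, and each mode has its own constraint. Hence, for every $m\in\mathbb Z^d_{\le K}$,

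$$
\hat\lambda_m\ \text{ minimizes }\ \sum_{i=1}^n|z\,\tilde v_{i,m}-\tilde w_{i,m}|^2\ \text{ over }z\in D.\tag{3}
$$

### 3.3 Error Bounds

**Theorem 1 (Upper Bound).** *Let $s>d/2$ be an integer, and suppose that $\|v\|_{\mathcal H^s}\le B$ and $\|w\|_{\mathcal H^s}\le B$ almost surely under $\mu$. For all $n,K\ge1$ and $N>2K$,*

$$
\mathcal E_n(\widehat T_K^N,\mathcal T,\mu)\le8B^2(C+1)^2\left(\frac1n+\frac1{N^s}+\frac1{K^{2s}}\right).
$$

*In particular, the excess risk is at most (1).*

**Proof Technique for Upper Bound:** The DFTs of the samples are themselves i.i.d., and (3) is an exact least-squares fit to them. A one-parameter fit with residuals bounded by $M$ has excess risk at most $4M^2/(n+1)$. By smoothness, the values of $M^2$ for the different modes sum to at most $2B^2(C+1)^2$, whatever $K$ is. It remains to replace the DFT by the true coefficients and to add the discarded frequencies. The two lemmas are in Appendix A, and Appendix B combines them.

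The next result, proved in Appendix C, shows that none of the three rates can be improved for this estimator. It plays no part in the proof of Theorem 1.

**Theorem 2 (Lower Bound).** *Let $C=1$, $B>0$, and let $s,n,K,N$ be as in Theorem 1. There is a distribution $\mu$ satisfying the hypothesis of Theorem 1 such that*

$$
\mathcal E_n(\widehat T_K^N,\mathcal T,\mu)\ge\frac{B^2}{6(4\pi)^{2s}}\left(\frac1n+\frac1{N^s}+\frac1{K^{2s}}\right).
$$

## 4 Discussion and Future Work

For fixed $s$ and $C=1$, the worst-case excess risk of the estimator has order $B^2(n^{-1}+N^{-s}+K^{-2s})$. It reaches the rate $1/n$ once $K\ge n^{1/(2s)}$ and $N>\max\{2K,n^{1/s}\}$.

The proof is short because the modes do not interact. A pointwise nonlinearity couples them, so (3) fails for a full FNO layer. It would be interesting to know whether a fast rate that is uniform in $K$ survives in that setting.

## References

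O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

C. Canuto, M. Y. Hussaini, A. Quarteroni, and T. A. Zang. *Spectral Methods: Fundamentals in Single Domains*. Springer, 2006.

M. V. de Hoop, N. B. Kovachki, N. H. Nelsen, and A. M. Stuart. Convergence rates for learning linear operators from noisy data. *SIAM/ASA Journal on Uncertainty Quantification*, 11, 2023.

A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *Journal of Machine Learning Research*, 18, 2018. arXiv:1601.04011.

T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. *Advances in Neural Information Processing Systems*, 2015.

S. Lanthaler, A. M. Stuart, and M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.

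Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart, and A. Anandkumar. Fourier neural operator for parametric partial differential equations. *International Conference on Learning Representations*, 2021.

E. Magnani, E. De Vito, P. Hennig, and L. Rosasco. Learning convolution operators on compact Abelian groups. arXiv:2501.05279, 2025.

U. Subedi and A. Tewari. Controlling statistical, discretization, and truncation errors in learning Fourier linear operators. *Transactions on Machine Learning Research*, 2025. arXiv:2408.09004.

## Appendix A: Technical Lemmas

**Lemma 1 (Sampling).** *Let $N>2K$. There are numbers $\tau_m\ge0$, $m\in\mathbb Z^d_{\le K}$, with $\sum_m\tau_m^2\le2$, such that every $u\in\mathcal H^s$ satisfies*

$$|\tilde u_m|\le\tau_m\|u\|_{\mathcal H^s}\qquad\text{and}\qquad|\tilde u-\hat u|_K\le N^{-s}\|u\|_{\mathcal H^s}.$$

*Proof.* For $j\ge1$, there are $(2j+1)^d-(2j-1)^d$ points $\ell\in\mathbb Z^d$ with $|\ell|_\infty=j$. This polynomial in $j$ has degree $d-1$ and nonnegative coefficients summing to $3^d-1$, so it is at most $3^dj^{d-1}$. Since $2s\ge d+1$,

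$$
\sum_{\ell\ne0}(\pi|\ell|_\infty)^{-2s}\le\frac{3^d}{\pi^{d+1}}\sum_{j\ge1}\frac1{j^2}\le\frac\pi6<1.\tag{4}
$$

In particular $\sum_k\omega_k^{-1}\le2$, so the Fourier series of $u$ converges absolutely by (2) and Cauchy–Schwarz. The average of $\varphi_k$ over $\mathrm G$ is $1$ if $k\in N\mathbb Z^d$ and $0$ otherwise. Averaging the Fourier series of $u\varphi_{-m}$ over $\mathrm G$ therefore gives

$$\tilde u_m=\sum_{\ell\in\mathbb Z^d}\hat u_{m+N\ell}.$$

Define $\tau_m^2=\sum_\ell\omega_{m+N\ell}^{-1}$. Then $|\tilde u_m|\le\tau_m\|u\|_{\mathcal H^s}$ by Cauchy–Schwarz and (2). Because $N>2K$, the cosets $m+N\mathbb Z^d$ with $m\in\mathbb Z^d_{\le K}$ are disjoint, so $\sum_m\tau_m^2\le2$.

For such $m$ and $\ell\neq0$, we have $|m+N\ell|_\infty\ge N|\ell|_\infty/2$, and so $\omega_{m+N\ell}\ge N^{2s}(\pi|\ell|_\infty)^{2s}$. Cauchy–Schwarz and (4) give

$$
|\tilde u_m-\hat u_m|^2=\Big|\sum_{\ell\ne0}\hat u_{m+N\ell}\Big|^2\le N^{-2s}\sum_{\ell\ne0}\omega_{m+N\ell}\,|\hat u_{m+N\ell}|^2 .
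$$

Summing over the disjoint cosets and applying (2) proves the last claim. ∎

**Lemma 2 (Leave one out).** *For $i=0,\dots,n$, let $a_i,b_i\in\mathbb C$ satisfy $|za_i-b_i|\le M$ for all $z\in D$, and put $f_i(z)=|za_i-b_i|^2$. If $z_i$ minimizes $\sum_{j\ne i}f_j$ over $D$ for each $i$, then*

$$\sum_{i=0}^nf_i(z_i)\le\min_{z\in D}\sum_{i=0}^nf_i(z)+4M^2 .$$

*Proof.* Let $z_*$ minimize $F=\sum_if_i$ over $D$, and let $S=\sum_i|a_i|^2$. If $S=0$, every $f_i$ is constant and the claim is clear. Otherwise, we use

$$
S|z_i-z_*|^2\ \le\ F(z_i)-F(z_*)\ \le\ f_i(z_i)-f_i(z_*)\ \le\ 2M|a_i|\,|z_i-z_*|.
$$

For the first inequality, expand $F(z_*+t(z_i-z_*))=F(z_*)+gt+S|z_i-z_*|^2t^2$ for $t\in[0,1]$. The segment lies in $D$, so minimality of $z_*$ forces $g\ge0$; now take $t=1$. The second inequality holds because $z_i$ minimizes $F-f_i$. The third follows by factoring a difference of squares.

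The two ends of the chain give $|z_i-z_*|\le2M|a_i|/S$. Hence $f_i(z_i)-f_i(z_*)\le4M^2|a_i|^2/S$, and these bounds sum to $4M^2$. ∎

## Appendix B: Proof of Upper Bound (Theorem 1)

Put $R=B(C+1)$. For $\lambda\in D^{\mathbb Z^d}$, define the low-frequency risk and its DFT counterpart by

$$r_K(\lambda)=\mathbb E_\mu|\lambda\hat v-\hat w|_K^2,\qquad\tilde r(\lambda)=\mathbb E_\mu|\lambda\tilde v-\tilde w|_K^2 .$$

**Truncation error.** Parseval's identity gives $r_K\le r$. Since $\hat\lambda$ vanishes outside $\mathbb Z^d_{\le K}$, the same identity and (2) give

$$
r(\hat\lambda)=r_K(\hat\lambda)+\mathbb E_\mu\sum_{|m|_\infty>K}|\hat w_m|^2\le r_K(\hat\lambda)+\frac{B^2}{K^{2s}}.\tag{5}
$$

**Discretization error.** By (2) and Lemma 1, the vectors $\lambda\hat v-\hat w$ and $\lambda\tilde v-\tilde w$ have $|\cdot|_K$ norms at most $R$ and $\sqrt2R$. Their difference $\lambda(\hat v-\tilde v)-(\hat w-\tilde w)$ has norm at most $R/N^s$. Factoring the difference of their squared norms gives

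$$
|r_K(\lambda)-\tilde r(\lambda)|\le\frac{(1+\sqrt2)R^2}{N^s}\qquad\text{for every }\lambda\in D^{\mathbb Z^d}.\tag{6}
$$

**Statistical error.** Fix $\lambda\in D^{\mathbb Z^d}$. Draw one more independent pair $(v_0,w_0)\sim\mu$, and let $\lambda^{(i)}$ be the estimator computed from the $n$ pairs other than $(v_i,w_i)$. By (3) and Lemma 1, Lemma 2 applies in each mode $m\in\mathbb Z^d_{\le K}$ with

$$a_i=\tilde v_{i,m},\qquad b_i=\tilde w_{i,m},\qquad z_i=\lambda^{(i)}_m,\qquad M=R\tau_m .$$

Summing over the modes and using $\sum_m\tau_m^2\le2$, we obtain

$$
\sum_{i=0}^n|\lambda^{(i)}\tilde v_i-\tilde w_i|_K^2\le\sum_{i=0}^n|\lambda\tilde v_i-\tilde w_i|_K^2+8R^2 .
$$

Each $\lambda^{(i)}$ has the law of $\hat\lambda$ and is independent of $(v_i,w_i)$. Taking expectations and dividing by $n+1$ gives

$$
\mathbb E\,\tilde r(\hat\lambda)\le\tilde r(\lambda)+\frac{8R^2}{n+1}.\tag{7}
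$$

**Conclusion.** Apply (5), (6), (7), (6) again, and $r_K\le r$, in that order:

$$
\mathbb E\,r(\hat\lambda)\le r(\lambda)+\frac{8R^2}{n+1}+\frac{2(1+\sqrt2)R^2}{N^s}+\frac{B^2}{K^{2s}}.
$$

Each numerator is at most $8R^2=8B^2(C+1)^2$. Taking the infimum over $\lambda$ proves the theorem. ∎

## Appendix C: Proof of Lower Bound (Theorem 2)

For $j\ge1$, let $c_j(x)=\cos(2\pi jx_1)$. Then $\|c_j\|_{L^2}^2=\frac12$ and

$$\|c_j\|_{\mathcal H^s}^2=\frac12\sum_{k=0}^s(2\pi j)^{2k}\le(2\pi j)^{2s}.$$

It follows that all inputs and outputs below have $\mathcal H^s$ norm at most $B$.

**Statistical error.** Let $v\equiv B$ and $w\equiv\sigma B$, where $\sigma$ is a uniform random sign. Then $r(\lambda)=B^2(1+|\lambda_0|^2)$. By (3), $\hat\lambda_0$ is the average of the $n$ observed signs, so the excess risk is $B^2/n$.

**Discretization error.** Let $\varepsilon=B/(3(2\pi N)^s)$, and take the fixed pair $v=\varepsilon(1-2c_N)$, $w\equiv B$. The mean of $v$ is $\varepsilon$, but $v=-\varepsilon$ at every grid point. Thus $\hat\lambda_0$ minimizes $|\varepsilon z+B|$ over $D$, which gives $\hat\lambda_0=-1$. Since $N>K$, the estimator annihilates $c_N$, so $\widehat T_K^Nv\equiv-\varepsilon$. Comparison with the zero operator shows that the excess risk is at least

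$$(B+\varepsilon)^2-B^2\ge\frac{2B^2}{3(2\pi N)^s}.$$

**Truncation error.** Take the fixed pair $v=w=B(2\pi(K+1))^{-s}c_{K+1}$. The identity lies in $\mathcal T$ and has risk zero, whereas $\widehat T_K^Nv=0$. The excess risk is therefore

$$\|w\|_{L^2}^2\ge\frac{B^2}{2(4\pi K)^{2s}}.$$

In each example the excess risk is at least $B^2/(2(4\pi)^{2s})$ times the corresponding rate $n^{-1}$, $N^{-s}$, or $K^{-2s}$. Choose the example with the largest rate, which is at least one third of the sum of the three. ∎
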